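\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ltap}{\lambda_{\rm tap}}

\title{The Worst-Case Length of Transmission Bursts in Event-Triggered Passive Loops with Direct Feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity-based event-triggered control relies on an inequality $|e|^2\le\delta|y|^2$ at each sampler. When both the plant and the controller have direct feedthrough, a transmission changes the signal being transmitted, and restoring the inequality takes a burst of packets. We determine the optimal worst-case burst length as $\delta\to0$, with its exact leading constant, for samplers on (i) the plant's output, (ii) the controller's output, and (iii) both outputs. The systems are input-affine, have positive output passivity indices, and form a well-posed loop. Protocols are deterministic and know only the indices. The worst case is taken over all signal dimensions, with bounded relative initial error. For zero input indices and output indices with product $\eta$, the optimal convergence factor is $\tanh^2(\pi/(4\sqrt\eta))$ with one sampler and $1/(1+2\eta)$ with two. As $\eta\to0$, the number of packets per digit of accuracy is therefore of order $e^{\pi/(2\sqrt\eta)}$ in the first case and $1/\eta$ in the second. For zero input indices we also solve the case of one sampler that reads both outputs, where the order is $1/\eta^2$. The lower bounds require a signal dimension proportional to the number of packets, and this is unavoidable.
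\end{abstract}

\section{Introduction}

An event-triggered sampler transmits only when the value held by the receiver has become too inaccurate \cite{tabuada}. Passivity makes it possible to choose the tolerated error without a model of the plant \cite{yu}. Rahnama, Xia and Antsaklis \cite{rxa} derived dissipativity and $L_2$-stability conditions for input feed-forward output feedback passive (IF-OFP) systems with a sampler on the plant's side, on the controller's side, or on both. They later included delays and quantization \cite{rxa2}. Their detectors read only the local output. They argue that greater passivity lowers the traffic, and that triggering on both sides lowers it considerably.

These proofs need the triggering inequalities to hold between events. For strictly proper systems one packet restores an inequality, because it resets the error. IF-OFP systems, however, may have direct feedthrough, and a positive input index forces it. If both systems have feedthrough, each packet travels around the loop and changes the sender's own output. The usual rule can then fire forever at a single instant, even under the stability conditions of \cite{rxa} (Example~\ref{ex:cycle}). We ask how few packets \emph{any} replacement for that rule can use.

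Known limitations of event-triggered control concern inter-event times \cite{borgers}, bit rates \cite{khojasteh}, or average transmission rates at a given gain \cite{antunes}. They do not measure this cost. Algebraic loops are familiar in co-simulation \cite{kubler}, but the closest work is on iterative methods. For a linear equation with spectrum in a given set, conformal mapping gives the best polynomial iteration \cite{env,dtt}. Nemirovsky's resisting oracle extends such lower bounds to arbitrary algorithms \cite{nem}. Wu et al.\ \cite{wu} interpret optimal iterations as solutions of gain-margin problems. Shugart and Altschuler \cite{sa} use Green's functions to separate quadratic min-max problems from variational inequalities. Tight rates are also known for particular splitting methods \cite{rtbg}, but these use resolvents, which a zero-order hold does not supply.

We find the optimal convergence factor $\lambda$ for all three architectures of \cite{rxa}. The setting is that of input-affine systems with positive output indices and a well-posed loop, deterministic protocols, and the worst case over signal dimensions. For zero input indices and $\eta=\rho_p\rho_c$ the results are as follows. The last column is the number of packets per link needed to gain a factor $e$ in accuracy.
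\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\hline
Architecture & $\lambda$ & $1/\ln(1/\lambda)$ as $\eta\to0$\\
\hline
One sampler, reading its own output & $\tanh^2\big(\pi/(4\sqrt\eta)\big)$ & $\sim\frac14e^{\pi/(2\sqrt\eta)}$\\
One sampler, reading both outputs & $\frac{4\eta+\sqrt{1+8\eta+32\eta^2}}{(1+4\eta)^2}$ & $\sim1/(8\eta^2)$\\
Two samplers, each reading its own output & $1/(1+2\eta)$ & $\sim1/(2\eta)$\\
\hline
\end{tabular}
\end{center}
Thus replacing a free analog wire by a second packet link can reduce the worst-case traffic exponentially. It helps by an unbounded factor even if the single sampler may measure the wire.

The first row comes from applying the classical methods above to a product of two disks. Such products, including the cardioid that occurs here, are known from stability analysis \cite{chaffey,pates}. The other two rows involve two unknown, noncommuting matrices that are observed separately, so the theory for a single spectral set does not give them. To our knowledge the three factors and the separations between them are new. Our results concern a single burst, and we make no claim about the time between bursts.

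Section~\ref{sec:back} collects definitions and cited results. Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:main} proves the results, one architecture at a time, and gives examples. Section~\ref{sec:con} concludes.

\section{Mathematical Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\mathbb D$ for the open unit disk. Consider
\[
\dot x=f_0(x)+f_1(x)u,\qquad y=h(x)+D(x)u,\qquad u,y\in\R^m .
\]

\begin{definition}[\cite{hill,rxa}]
The system is IF-OFP with input index $\nu$ and output index $\rho$ if there is a differentiable function $V(x)\ge0$ such that $\dot V\le u^Ty-\rho|y|^2-\nu|u|^2$ for all $x$ and $u$.
\end{definition}

Since $\dot V$ is affine in $u$, letting $|u|\to\infty$ gives $u^TDu\ge\rho|Du|^2+\nu|u|^2$ for all $u$. For $\rho>0$ this is equivalent to
\begin{equation}\label{eq:disk}
\|D-\kappa I\|\le r,\qquad \kappa=\frac1{2\rho},\qquad r=\frac{\sqrt{1-4\rho\nu}}{2\rho}.
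\end{equation}
Conversely, each matrix satisfying \eqref{eq:disk} defines a memoryless IF-OFP system with $V=0$. We use the following classical results.

\begin{theorem}[von Neumann \cite{vn}]\label{thm:vn}
If $\|D-\kappa I\|\le r$ and $\phi$ is a rational function without poles in the disk $|z-\kappa|\le r$, then $\|\phi(D)\|$ is at most the maximum of $|\phi|$ on that disk.
\end{theorem}

\begin{theorem}[{\cite[Section 21]{rock}}]\label{thm:convex}
(a) A finite family of convex subsets of $\R^d$ with empty intersection has a subfamily of at most $d+1$ members with empty intersection. (b) Let $g_1,\dots,g_l:\R^d\to\R$ be convex, and suppose that no point makes them all negative. Then some convex combination of them is nonnegative everywhere.
\end{theorem}

\section{Problem Statement}\label{sec:prob}

The plant and controller have indices $(\nu_p,\rho_p)$ and $(\nu_c,\rho_c)$. For $i\in\{p,c\}$ let $\D_i\subset\C$ be the closed disk with centre $\kappa_i$ and radius $r_i$ given by \eqref{eq:disk}. Let $K=\{pc:p\in\D_p,\ c\in\D_c\}$. Throughout we assume
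\begin{equation}\tag{A}
\rho_i>0,\qquad \rho_i\nu_i<\tfrac14\quad(i=p,c),\qquad -1\notin K .
\end{equation}
The last condition is necessary for all loops with these indices to be well posed, because complex numbers can be realized as real $2\times2$ matrices. Lemma~\ref{lem:res} shows that it is sufficient. It holds automatically if $\nu_p,\nu_c\ge0$. Put
\[
\eta=\rho_p\rho_c,\qquad \sigma_*=\inf\{|1+1/z|:z\in K,\ z\neq0\}>0 .
\]

As in \cite{rxa}, the inputs are $u_p=w_1-\hat y_c$ and $u_c=w_2+\hat y_p$, where $w_1,w_2$ are external signals. In architecture (i), $\hat y_p$ is stored in a zero-order hold and $\hat y_c=y_c$ is carried by a wire. In architecture (ii) these roles are reversed. In architecture (iii) both signals are held. An output is \emph{triggered} if it reaches the other system through a hold. The inequalities to be maintained are
\begin{equation}\label{eq:trig}
|y_i-\hat y_i|^2\le\delta|y_i|^2\quad\text{for each triggered output},\qquad 0<\delta\le1 .
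\end{equation}
The dissipativity calculations of \cite{rxa} use only \eqref{eq:trig}. They do not need the held value to be an actual sample.

At a given instant the states and external signals are fixed, so
\begin{equation}\label{eq:loop}
y_p=\alpha-P\hat y_c,\qquad y_c=\beta+C\hat y_p,\qquad
\|P-\kappa_pI\|\le r_p,\quad\|C-\kappa_cI\|\le r_c .
\end{equation}
An \emph{instance} consists of $m,P,C,\alpha,\beta$ and the initial held values. Its \emph{ideal outputs} $y^*=(y_p^*,y_c^*)$ solve \eqref{eq:loop} with $\hat y_i=y_i$. Let $E_0$ be the largest initial value of $|\hat y_i-y_i^*|$ over the triggered outputs. The instance has \emph{size at most $R$} if $E_0\le R|y_i^*|$ for each triggered output. Such a normalization is needed because \eqref{eq:trig} is a relative condition. We fix $R\ge R_0$, where $R_0$ is the largest value of $|\gamma|^{\pm1}$ over the nonzero numbers $\gamma=\kappa_i\pm r_i$.

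A \emph{step instance} is one in which both systems are linear and memoryless, the loop has been at rest with zero held values, and the external signals make a step.

\begin{definition}
Each triggered output has a station. A station knows the indices, $m$, $\delta$, $R$, the initial held values, the packets it has sent or received, and the successive values of its own output. A packet loads an arbitrary vector into the remote hold and may carry any further data. A \emph{protocol} is a deterministic rule by which the stations, taking turns, either send a packet or remain silent. The \emph{burst} ends when \eqref{eq:trig} holds. Its \emph{length} is the number of packets on the busier link.
\end{definition}

Two stations can detect the start and end of a burst with one wake-up packet and one flag per packet. We do not count this overhead.

\begin{definition}
Let $N(\delta)$ be the minimum, over protocols, of the largest burst length over all instances of size at most $R$ in all dimensions. An architecture has \emph{factor} $\lambda\in(0,1)$ if, for each fixed $R\ge R_0$,
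\[
\lim_{\delta\to0}\frac{N(\delta)}{\ln(1/\sqrt\delta)}=\frac1{\ln(1/\lambda)} .
\]
\end{definition}

Suppose that after $n$ packets per link all outputs and held values are within $M\mu^nE_0$ of their ideal values. By the triangle inequality, \eqref{eq:trig} holds once
\begin{equation}\label{eq:stop}
3MR\mu^n\le\sqrt\delta .
\end{equation}
For the upper bound on a factor $\lambda$, it therefore suffices to prove such an estimate for each $\mu\in(\lambda,1)$, with $M$ independent of the instance.

\begin{example}\label{ex:cycle}
Take $y_p=u_p$ and $y_c=u_c$ with $m=1$, $\rho_i=1$, $\nu_i=0$ and $\delta=\frac12$. The stability conditions of \cite[Theorems 2, 6 and 10]{rxa} all hold. Apply a unit step in $w_1$, and let each station send its current output whenever \eqref{eq:trig} fails. In all three architectures the held values alternate between $0$ and $1$ forever, so the burst never ends.
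\end{example}

\section{Main Results}\label{sec:main}

\subsection{General Bounds for One Sampler}

This subsection concerns architecture (i). We write $v_k$ for the value of $\hat y_p$ after $k$ packets, and $y_{p,k},y_{c,k}$ for the resulting outputs. We also allow a \emph{tapped} station, which reads $y_c$ as well as $y_p$.

\begin{lemma}\label{lem:res}
Let $\mathcal T\subset\C^3$ be compact. Suppose that $t+(a+bp)c\ne0$ for all $(t,a,b)\in\mathcal T$, $p\in\D_p$ and $c\in\D_c$. Then $tI+(aI+bP)C$ is invertible, and its inverse is bounded uniformly over $\mathcal T$ and over all instances.
\end{lemma}

\begin{proof}
Put $a'=a+b\kappa_p$. The hypothesis says that $|b|r_p|c|<|t+a'c|$ on $\D_c$. Compactness and Theorem~\ref{thm:vn} give constants $M$ and $\theta<1$ such that
\[
\|(tI+a'C)^{-1}\|\le M,\qquad |b|r_p\|C(tI+a'C)^{-1}\|\le\theta .
\]
The factorization
\[
tI+(aI+bP)C=\big[I+b(P-\kappa_pI)C(tI+a'C)^{-1}\big](tI+a'C)
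\]
then bounds the inverse by $M/(1-\theta)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $0<\lambda<1$. Let $a,b,g$ be power series in $\zeta$ with real coefficients $a_j,b_j,g_j$ and no constant terms, convergent for $|\zeta|<1/\lambda$. Suppose that $a(1)=0$, $b(1)+g(1)=1$, and
\begin{equation}\label{eq:char}
1-g(\zeta)+\big(a(\zeta)+b(\zeta)p\big)c\ne0\qquad(|\zeta|<1/\lambda,\ p\in\D_p,\ c\in\D_c).
\end{equation}
Consider the protocol
\begin{equation}\label{eq:lin}
v_k=\sum_{j\ge1}\big(g_jv_{k-j}+b_jy_{p,k-j}-a_jy_{c,k-j}\big),
\end{equation}
with the convention $v_l=y_{p,l}=v_0$ and $y_{c,l}=y_{c,0}$ for $l<0$. For each $\mu\in(\lambda,1)$ there is a constant $M$, independent of the instance, such that $v_k,y_{p,k},y_{c,k}$ are within $M\mu^kE_0$ of their ideal values. If $a=0$, no tap is needed.
\end{lemma}

\begin{proof}
Put $\tilde v_k=v_k-y_p^*$. For $k\ge0$ we have $y_{c,k}-y_c^*=C\tilde v_k$ and $y_{p,k}-y_p^*=-PC\tilde v_k$. By the conditions at $\zeta=1$, equation \eqref{eq:lin} holds also for $k=0$ and is satisfied by the ideal values. Hence
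\[
\tilde v_k=\sum_{j=1}^k(g_jI-b_jPC-a_jC)\tilde v_{k-j}+\sum_{j>k}\big((g_j+b_j)I-a_jC\big)\tilde v_0 .
\]
In terms of power series,
\[
\big[(1-g)I+(aI+bP)C\big]\sum_{k\ge0}\tilde v_k\zeta^k=\frac{(1-g-b)I+aC}{1-\zeta}\,\tilde v_0 .
\]
The singularity at $\zeta=1$ is removable. By Lemma~\ref{lem:res}, $\sum\tilde v_k\zeta^k$ is holomorphic for $|\zeta|<1/\lambda$ and is bounded by a uniform multiple of $E_0$ for $|\zeta|\le1/\mu$. Cauchy's estimate gives the bound on $\tilde v_k$. The outputs follow because $\|P\|$ and $\|C\|$ are bounded.
\end{proof}

The next lemma adapts two known devices. The first is the minimax argument for normal matrices \cite{gg}. The second is the adaptive choice of an orthogonal embedding \cite{nem,carmon}.

\begin{lemma}\label{lem:lower}
Let $\Sigma\subset\D_p\times\D_c$ be a nonempty set on which $pc\ne0$. Let $\F_k$ be the real vector space of functions on $\Sigma$ given by real polynomials of degree at most $k$ in $pc$. For a tapped station, use polynomials of total degree at most $k$ in $pc$ and $c$. Suppose that $\dim\F_n\le d$, that $m\ge2d+n+2$, and that
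\begin{equation}\label{eq:approx}
\sup_\Sigma|1-(1+pc)f|>\epsilon>0\qquad\text{for all }f\in\F_n .
\end{equation}
Then for every protocol there is a step instance of dimension $m$, with $w_2=0$ and $|y_p^*|=1$, such that
\begin{equation}\label{eq:fail}
|y_{p,k}-v_k|\ge\sigma_*|y_{p,k}-y_p^*|\ge\sigma_*\epsilon\max\{1,|y_{p,k}|\}\qquad(0\le k\le n).
\end{equation}
The matrices $P$ and $C$ are invertible. If $c$ equals a real constant $\gamma$ on $\Sigma$, one can take $C=\gamma I$.
\end{lemma}

\begin{proof}
\emph{A finite model.} For each point $(p,c)\in\Sigma$, the set of $f\in\F_n$ with $|1-(1+pc)f(p,c)|\le\epsilon$ is closed and convex. By \eqref{eq:approx} these sets have empty intersection. Finitely many point values determine $f$, and $1+pc\ne0$, so some finite intersection of the sets is compact. Hence some finite intersection is empty. Theorem~\ref{thm:convex} now gives $l\le d+1$ points $(p_j,c_j)\in\Sigma$ and weights $\theta_j\ge0$ with sum $1$ such that
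\begin{equation}\label{eq:weights}
\sum_{j=1}^l\theta_j\,|1-(1+p_jc_j)f(p_j,c_j)|^2\ge\epsilon^2\qquad(f\in\F_n).
\end{equation}
Regard $H=\C^l$ as a real Euclidean space, and define
\[
P_0=\operatorname{diag}(p_j),\quad C_0=\operatorname{diag}(c_j),\quad y^0=(\sqrt{\theta_j})_j,\quad\alpha^0=(I+P_0C_0)y^0 .
\]
The subspaces $H_k=\{(f(p_j,c_j)\alpha^0_j)_j:f\in\F_k\}$ increase with $k$. We have $P_0C_0H_{k-1}\subset H_k$, and in the tapped case also $C_0H_{k-1}\subset H_k$. By \eqref{eq:weights}, the distance from $y^0$ to $H_n$ is at least $\epsilon$.

\emph{The embedding.} Fix a nonzero real $\gamma\in\D_c$. Each linear isometry $U:H\to\R^m$ defines a step instance by
\[
P=UP_0U^T+\kappa_p(I-UU^T),\qquad C=UC_0U^T+\gamma(I-UU^T),\qquad w_1=UP_0^{-1}\alpha^0 .
\]
It has $\alpha=U\alpha^0$, $\beta=0$ and $y_p^*=Uy^0$. We construct $U$ while running the protocol. If the protocol stops sending, we repeat its last value.

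Choose $U$ arbitrarily on $H_0=\R\alpha^0$. This determines the readings at $v_0=0$. Suppose that $U$ has been chosen on $H_{k-1}$ and that this determines the readings up to step $k-1$. The protocol then determines $v_k$. Map $H_k\ominus H_{k-1}$ isometrically into the orthogonal complement of $UH_{k-1}+\operatorname{span}(v_1,\dots,v_k)$. After step $n$, extend $U$ to all of $H$ in the same way. There is room to do so because $m\ge\dim H+n$.

Whatever later choices are made, $v_k$ is orthogonal to $U(H\ominus H_{k-1})$. Thus $q_k=U^Tv_k$ lies in $H_{k-1}$ and is determined by $U$ on $H_{k-1}$. It follows that
\[
y_{p,k}=U(\alpha^0-P_0C_0q_k)-\kappa_p\gamma(v_k-Uq_k)
\]
is determined by $U$ on $H_k$. In the tapped case the same holds for $y_{c,k}=UC_0q_k+\gamma(v_k-Uq_k)$. So the run we have constructed is the protocol's actual run on the final instance.

\emph{The error.} For $k\le n$, the vector $y_{p,k}$ lies in the subspace $\{y:U^Ty\in H_n\}$. This subspace is at distance at least $\epsilon$ from the unit vector $y_p^*$. Hence $|y_{p,k}-y_p^*|\ge\epsilon$. If $y_{p,k}\neq0$, the sine of its angle with $y_p^*$ is also at least $\epsilon$, so $|y_{p,k}-y_p^*|\ge\epsilon|y_{p,k}|$. Finally, $L=PC$ is normal with spectrum in $K$, and
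\[
y_{p,k}-y_p^*=L(I+L)^{-1}(y_{p,k}-v_k),\qquad\|L(I+L)^{-1}\|\le1/\sigma_* .
\]
This proves \eqref{eq:fail}.
\end{proof}

\begin{remark}\label{rem:same}
These instances have size $1$ in architecture (i). With one more dimension they can also be given size at most $R_0$ in architecture (iii), so the architectures can be compared on the same instances. Reserve in advance a unit vector $e_0$ orthogonal to the range of $U$. Adding $te_0$ to $w_1$ and $te_0/\gamma$ to $w_2$ leaves $y_p$ unchanged and adds the fixed vector $te_0$ to $y_c$. We have $|y_c^*|^2=t^2+|C_0y^0|^2$ and $|C_0y^0|\le R_0$. So $t$ can be chosen before the run to give $1\le|y_c^*|\le R_0$.
\end{remark}

\subsection{Burst Length with a Sampler on the Plant's Side}

\subsubsection{The station reads only the plant's output}

Let $\Omega$ be the component of $(\C\cup\{\infty\})\setminus K$ that contains $\infty$. It is simply connected, since $K$ is compact and connected. It also contains the ray $(-\infty,-1]$. Indeed, if one of the disks contains $0$, then $K$ is star-shaped about $0$ and omits $-1$. Otherwise both disks lie in the open right half-plane, and $K$ contains no negative number.

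By the Riemann mapping theorem there is a unique pair, consisting of a number $\lambda_1\in(0,1)$ and a conformal bijection $\psi:\mathbb D\to\Omega$, with
\[
\psi(0)=\infty,\qquad\psi(\lambda_1)=-1 .
\]
Uniqueness and the symmetry of $K$ give $\psi(\bar\zeta)=\overline{\psi(\zeta)}$.

\begin{theorem}\label{thm:one}
Under {\rm(A)}, architecture (i) has factor $\lambda_1$. If $\sigma_*\lambda_1^{n+1}>\sqrt\delta$ and $m\ge3n+4$, every protocol needs more than $n$ packets on some step instance of dimension $m$ and size $1$. If $\nu_p=\nu_c=0$, then
\[
\lambda_1=\tanh^2\frac{\pi}{4\sqrt\eta},\qquad\sigma_*\ge2\sqrt\eta .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose a real $z_0\in K$ and put
\[
a=0,\qquad b(\zeta)=\frac1{z_0-\psi(\lambda_1\zeta)},\qquad g=z_0b .
\]
These functions are holomorphic for $|\zeta|<1/\lambda_1$ and vanish at $0$. Also $b(1)+g(1)=1$. For $\zeta\ne0$ the expression in \eqref{eq:char} equals $b(\zeta)(pc-\psi(\lambda_1\zeta))$, which is nonzero. So Lemma~\ref{lem:upper} applies.

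\emph{Lower bound.} Let $\Sigma$ consist of all pairs with $pc\ne0$, and take $d=n+1$. For $f\in\F_n$ we have $1-(1+pc)f=F(pc)$, where $F$ is a polynomial of degree at most $n+1$ with $F(-1)=1$. The maximum principle for $\zeta^{n+1}F(\psi(\zeta))$ gives the Bernstein--Walsh bound $\max_K|F|\ge\lambda_1^{n+1}$. Since $K\setminus\{0\}$ is dense in $K$, \eqref{eq:approx} holds for every positive $\epsilon<\lambda_1^{n+1}$. Choose such an $\epsilon$ with $\sigma_*\epsilon>\sqrt\delta$. Then \eqref{eq:fail} excludes \eqref{eq:trig} for all $k\le n$. In particular,
\[
N(\delta)\ge\frac{\ln(\sigma_*/\sqrt\delta)}{\ln(1/\lambda_1)}-1 ,
\]
which matches the upper bound as $\delta\to0$.

\emph{Zero input indices.} Now $c\in\D_c\setminus\{0\}$ if and only if $\re(1/c)\ge\rho_c$. The minimum of $\re(bp)$ over $\D_p$ is $(\re b-|b|)/(2\rho_p)$. Hence, for complex numbers $a$ and $b$,
\begin{equation}\label{eq:cone}
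1+(a+bp)c\ne0\ \text{ on }\D_p\times\D_c\quad\Longleftrightarrow\quad|b|<\re(2\eta+2\rho_pa+b).
\end{equation}
Taking $a=0$ shows that $z\mapsto-1/z$ maps $\Omega$ onto the parabolic region
\[
\Pi=\{b:|b|-\re b<2\eta\}=\{t^2:|\operatorname{Im}t|<\sqrt\eta\}.
\]
The odd function $(4\sqrt\eta/\pi)\artanh$ maps $\mathbb D$ conformally onto the strip $|\operatorname{Im}t|<\sqrt\eta$. Therefore
\[
-1/\psi(\zeta)=\frac{16\eta}{\pi^2}\artanh^2\sqrt\zeta .
\]
Setting this equal to $1$ gives $\lambda_1$. For $b\notin\Pi$ we have $|1-b|^2=(1-|b|)^2+2(|b|-\re b)\ge4\eta$, which gives the bound on $\sigma_*$.
\end{proof}

For zero input indices one may take $z_0=0$. Then $b(\zeta)=(16\eta/\pi^2)\artanh^2\sqrt{\lambda_1\zeta}$ has positive coefficients with sum $1$, and the optimal protocol sends a weighted average of past readings. In this case the conditions of \cite[Theorem 2]{rxa} are $\delta<\rho_p$ and $\rho_c>\frac14$. They imply $\sqrt\delta<\sigma_*$, so the logarithm in the lower bound is positive for every threshold certified there.

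\begin{remark}
In dimension $m$, a station can identify $PC$ with $m$ packets and then send $y_p^*$. The dimension required in Theorem~\ref{thm:one} is therefore optimal up to a constant factor. Until $m$ reaches the order of $N(\delta)$, no protocol improves on full identification by more than a constant factor in the worst case.
\end{remark}

\subsubsection{The station reads both outputs}

\begin{theorem}\label{thm:tap}
Let $\nu_p=\nu_c=0$ and $\rho_p,\rho_c>0$. Architecture (i) with a tapped station has factor
\[
\ltap=\frac{4\eta+\sqrt{1+8\eta+32\eta^2}}{(1+4\eta)^2}.
\]
If $\sigma_*\ltap^{n+1}>\sqrt\delta$ and $m\ge5n+4$, every protocol needs more than $n$ packets on some step instance of dimension $m$ and size $1$.
\end{theorem}

\begin{proof}
Put $q=1+4\eta$ and $\lambda=\ltap$. Then $\lambda$ is the positive root of
\begin{equation}\label{eq:quad}
q^2\lambda^2-8\eta\lambda-1=0 .
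\end{equation}
Evaluating the left side at $1/q$ and at $1$ shows that $1/q<\lambda<1$.

\emph{Upper bound.} Take
\[
g=0,\qquad a(\zeta)=\frac{2\rho_c\,\zeta(1-\zeta)}{(q-\zeta)^2},\qquad b(\zeta)=\frac{16\eta^2\zeta}{(q-\zeta)^2}.
\]
Then $a(1)=0$, $b(1)=1$, and $2\eta+2\rho_pa+b=2\eta(q+\zeta)/(q-\zeta)$. The inequality in \eqref{eq:cone} becomes $8\eta|\zeta|<q^2-|\zeta|^2$. By \eqref{eq:quad} this holds exactly when $|\zeta|<1/\lambda$. So Lemma~\ref{lem:upper} applies.

\emph{Lower bound.} We choose a curve of pairs $(p,c)$ along which the two observed quantities $c$ and $pc$ have a common denominator. Define
\[
s_0=\frac{4\eta\lambda}{1-\lambda},\qquad s_1=\frac{4\eta\lambda}{1+\lambda},\qquad
Q(s)=\eta(s_0-s)(s+1/s_0),
\]
and
\[
p(s)=\frac{s}{\rho_p(s-1)},\qquad c(s)=\frac{\rho_p(1-s^2)}{Q(s)},\qquad\text{so that}\qquad pc=-\frac{s(1+s)}{Q(s)} .
\]
Note that $Q(s)=\eta(1-s^2)+\eta(s_0-1/s_0)s$. For nonzero imaginary $s$ we therefore have $\re(1/p)=\rho_p$ and $\re(1/c)=\rho_c$. Let $\Sigma\subset\D_p\times\D_c$ be the set of these pairs. Each $f\in\F_n$ is a real polynomial in $s$ of degree at most $2n$, divided by $Q^n$. So we may take $d=2n+1$.

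We claim that $pc=-1$ at $s=s_1$. After division by $s_1$, the equation $Q(s_1)=s_1(1+s_1)$ reads
\[
\eta\Big(\frac1{s_1}-\frac1{s_0}\Big)+\big[\eta(s_0-s_1)-s_1\big]=1 .
\]
The first term equals $\frac12$. The bracket equals $(8\eta^2\lambda^2-4\eta\lambda(1-\lambda))/(1-\lambda^2)$, which is $\frac12$ by \eqref{eq:quad}. This proves the claim.

For $f\in\F_n$, the rational function $F=1-(1+pc)f$ thus satisfies $F(s_1)=1$. It is bounded at infinity. Its only possible pole in $\re s\ge0$ is $s_0$, of order at most $n+1$. The maximum principle for $F(s)\big((s-s_0)/(s+s_0)\big)^{n+1}$ gives
\[
\sup_\Sigma|F|\ge\Big(\frac{s_0-s_1}{s_0+s_1}\Big)^{n+1}=\lambda^{n+1}.
\]
Lemma~\ref{lem:lower} completes the proof as in Theorem~\ref{thm:one}.
\end{proof}

Expanding the formula gives $\ltap=1-8\eta^2+O(\eta^3)$. The pair $(a,b)$ was found as an extremal analytic disk in the convex domain \eqref{eq:cone}, in the spirit of Lempert \cite{lempert}. The proof does not use that theory.

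\begin{remark}
For zero input indices, the lower bounds of Theorems~\ref{thm:one} and~\ref{thm:tap} persist for fast strictly proper systems under sampled, imperfect sensing. Replace the hard plant by $\tau_0\dot y_p=-P^{-1}y_p+u_p$, and the controller likewise. The storage functions $\tau_0|y_i|^2/2$ give the same indices. Suppose that the station reads and sends only at positive multiples of a fixed period. Suppose also that its readings have adversarial errors bounded by some fixed positive number. As $\tau_0\to0$, the outputs at these times approach those of the memoryless run, uniformly up to packet $n+1$. For small $\tau_0$ the errors can cancel the difference. Since \eqref{eq:trig} fails by a fixed margin in the memoryless run, it still fails at each of these readings.
\end{remark}

\subsection{Burst Length with a Sampler on the Controller's Side}

\begin{theorem}\label{thm:ctrl}
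Theorems~\ref{thm:one} and~\ref{thm:tap} hold for architecture (ii), with the same hypotheses, factors and dimension bounds.
\end{theorem}

\begin{proof}
The substitution
\begin{equation}\label{eq:swap}
(y_p,y_c,\hat y_p,\hat y_c,\alpha,\beta,P,C)\mapsto(y_c,-y_p,\hat y_c,-\hat y_p,\beta,-\alpha,C,P)
\end{equation}
preserves \eqref{eq:trig} and the form of \eqref{eq:loop}. It exchanges the two pairs of indices and the architectures (i) and (ii). The quantities $K$, $\sigma_*$, $\eta$ and $R_0$ are unchanged. The hard instances are now produced by steps in $w_2$.
\end{proof}

\subsection{Burst Length with Samplers on Both Sides}

\subsubsection{The optimal factor}

Define
\[
\lambda_p=\max_{c\in\D_c}\frac{r_p|c|}{|1+\kappa_pc|},\qquad
\lambda_c=\max_{p\in\D_p}\frac{r_c|p|}{|1+\kappa_cp|},\qquad
\lambda_2=\max\{\lambda_p,\lambda_c\}.
\]
These numbers lie in $(0,1)$ by (A). A real M\"obius map with no pole in $\D_i$ sends $\D_i$ to a disk centred on the real axis. So each maximum is attained at a nonzero endpoint $\kappa_i\pm r_i$.

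\begin{theorem}\label{thm:two}
Under {\rm(A)}, architecture (iii) has factor $\lambda_2$. If $\sigma_*\lambda_2^{n+1}>3\sqrt\delta$ and $m\ge3n+4$, every protocol has burst length greater than $n$ on some step instance of dimension $m$ and size at most $R_0$. If $\nu_p=\nu_c=0$, then $\lambda_2=1/(1+2\eta)$.
\end{theorem}

\begin{proof}
The last statement follows by evaluating the maxima at $1/\rho_c$ and $1/\rho_p$.

\emph{Lower bound.} By \eqref{eq:swap} we may assume that $\lambda_2=\lambda_p$. Let $\gamma$ be a maximizing endpoint of $\D_c$, and consider instances with $C=\gamma I$ and $\beta=0$. On these instances a single station in architecture (i) can simulate any two-station protocol. It stores $\hat y_p$ internally and computes the controller station's reading as $\gamma\hat y_p$. Whenever the simulated controller station sends $\hat y_c$, it sends $v=\hat y_c/\gamma$. This produces the same plant output. If the simulated burst ends, then
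\[
|y_p-v|\le|y_p-\hat y_p|+|\hat y_p-v|\le\sqrt\delta\,|y_p|+\sqrt\delta\,|\hat y_p|\le3\sqrt\delta\,|y_p| .
\]

Take $\Sigma=(\D_p\setminus\{0\})\times\{\gamma\}$ and $d=n+1$. For $f\in\F_n$, the function $1-(1+p\gamma)f$ is a polynomial in $p$ of degree at most $n+1$. It equals $1$ at $p=-1/\gamma$. By the maximum principle outside $\D_p$, its maximum modulus on $\D_p$ is at least
\[
\Big(\frac{r_p}{|\kappa_p+1/\gamma|}\Big)^{n+1}=\lambda_2^{n+1}.
\]
Apply Lemma~\ref{lem:lower} with $3\sqrt\delta/\sigma_*<\epsilon<\lambda_2^{n+1}$. It shows that the controller station must send more than $n$ packets. Since $y_c^*=\gamma y_p^*$, the instance has size at most $R_0$.

\emph{Two quadratic forms.} Fix $\mu\in(\lambda_2,1)$ and put $\tau=r_c/(\mu r_p)$. For $z=(z_1,z_2)\in\R^m\times\R^m$ define
\[
\ell_p(z)=(z_1+\kappa_pz_2)/r_p,\qquad\ell_c(z)=(z_2-\kappa_cz_1)/r_c,
\]
and
\begin{align*}
A_p&=\mu^2|\ell_p|^2-|z_2|^2+\mu^2\tau\big(|\ell_c|^2-|z_1|^2\big),\\
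A_c&=|\ell_p|^2-|z_2|^2+\tau\big(\mu^2|\ell_c|^2-|z_1|^2\big).
\end{align*}
We claim that both forms are positive definite. It suffices to treat $m=1$. With $\Delta=1+\kappa_p\kappa_c$ we have
\[
\Delta z_2=\kappa_cr_p\ell_p+r_c\ell_c,\qquad\Delta z_1=r_p\ell_p-\kappa_pr_c\ell_c .
\]
The claim says that the two maps
\[
(\mu\ell_p,\mu\sqrt\tau\,\ell_c)\mapsto(z_2,\mu\sqrt\tau\,z_1),\qquad
(\ell_p,\mu\sqrt\tau\,\ell_c)\mapsto(z_2,\sqrt\tau\,z_1)
\]
have norm less than $1$. Both matrices have off-diagonal entries $r_c/(\mu\sqrt\tau\Delta)$ and $\sqrt\tau\,r_p/\Delta$. The single choice of $\tau$ therefore makes both symmetric. It remains to exclude eigenvalues $1/t$ with $t$ real and $0<|t|\le1$.

For the first map, such an eigenvalue gives $z\neq0$ with $\mu\ell_p=tz_2$ and $\ell_c=tz_1$. Then $z_2=cz_1$ with $c=\kappa_c+tr_c\in\D_c$, and $1+\kappa_pc=tr_pc/\mu$. This forces $\mu\le\lambda_p$. For the second map we obtain $\ell_p=tz_2$ and $\mu\ell_c=tz_1$. Then $1+\kappa_cp=-tr_cp/\mu$ with $p=\kappa_p-tr_p\in\D_p$, which forces $\mu\le\lambda_c$. Both conclusions contradict $\mu>\lambda_2$, so the claim holds.

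Put $\omega=1-\mu^2$. Expanding the definitions gives the identities
\begin{equation}\label{eq:ident}
W_p:=A_p+\omega|z_2|^2=\mu^2\big(A_c+\omega\tau|\ell_c|^2\big),\qquad
W_c:=A_c+\omega\tau|z_1|^2=A_p+\omega|\ell_p|^2 .
\end{equation}

\emph{Upper bound.} The stations pass an estimate $z$ of $y^*$ back and forth, starting from the initial held values. They update it by least squares, as in set-membership estimation \cite{br}.

At the plant station's turn we have $\hat y_c=z_2$. The station computes $\xi_p=\ell_p(y_p,z_2)$. By \eqref{eq:loop},
\begin{equation}\label{eq:meas}
|\xi_p-\ell_p(y^*)|=|(P-\kappa_pI)(z_2-y_c^*)|/r_p\le|z_2-y_c^*| .
\end{equation}
The station finds the minimizer $z^+$ of
\[
J(x)=A_p(x-z)+\omega|\ell_p(x)-\xi_p|^2 ,
\]
transmits $z^+$, and loads $\hat y_p=z_1^+$. The function $J$ is nonnegative and has quadratic part $W_c$. Hence
\[
W_c(y^*-z^+)\le J(y^*)\le W_p(y^*-z).
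\]

The controller station now computes $\xi_c=\ell_c(z_1^+,y_c)$, which satisfies $|\xi_c-\ell_c(y^*)|\le|z_1^+-y_p^*|$. It transmits the minimizer $z^{++}$ of $A_c(x-z^+)+\omega\tau|\ell_c(x)-\xi_c|^2$ and loads $\hat y_c=z_2^{++}$. By \eqref{eq:ident} the same argument gives
\[
\mu^{-2}W_p(y^*-z^{++})\le W_c(y^*-z^+).
\]
Each round trip therefore multiplies $W_p(y^*-z)$ by at most $\mu^2$. The forms $W_p$ and $W_c$ are positive definite, with constants independent of $m$. So the held values, and hence the outputs, satisfy the estimate required for \eqref{eq:stop}.
\end{proof}

\subsubsection{Examples}

\begin{example}\label{ex:explicit}
For $\nu_p=\nu_c=0$, an explicit protocol attains $\mu=\lambda_2$ itself. Replace the two least-squares updates by
\begin{align*}
\text{plant station:}&\quad z\leftarrow z+2\rho_p\lambda_2\,(\rho_ce,\ e),&&e=y_p-z_1,\\
\text{controller station:}&\quad z\leftarrow z+2\rho_c\lambda_2\,(-e,\ \rho_pe),&&e=y_c-z_2 .
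\end{align*}
To verify this, put $X_1=\sqrt{\rho_p}(z_1-y_p^*)$ and $X_2=\sqrt{\rho_c}(z_2-y_c^*)$, and use the forms
\[
W_p=(1+\eta)|X_2|^2+|X_1-\sqrt\eta X_2|^2,\qquad W_c=(1+\eta)|X_1|^2+|X_2+\sqrt\eta X_1|^2 .
\]
The plant station's update preserves $X_1-\sqrt\eta X_2$ and makes $\ell_p(z^+)=\xi_p$. By \eqref{eq:meas}, $|2\sqrt\eta X_1^++X_2^+|\le|X_2|$. The identity
\[
(1+\eta)|2\sqrt\eta X_1+X_2|^2+|X_1-\sqrt\eta X_2|^2=(1+2\eta)W_c
\]
then gives $W_c^+\le\lambda_2W_p$. By the symmetry \eqref{eq:swap}, the controller station's update gives $W_p^{++}\le\lambda_2W_c^+$.
\end{example}

\begin{example}
Let $\nu_p=\nu_c=0$, $\rho_p=0.01$, $\rho_c=1$ and $\delta=0.0025$. These values satisfy the stability conditions of \cite[Theorem 2]{rxa}. Consider step instances whose size in architecture (iii) is at most $R_0=100$.

In Example~\ref{ex:explicit} we have $W_p\le1.05E_0^2$ initially. Since $\|P\|\le100$ and $\|C\|\le1$, condition \eqref{eq:stop} applies with $M=102$ and $\mu=1/1.02$. With two samplers, $673$ packets per link therefore suffice in every dimension.

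For one sampler we have $\sigma_*/\sqrt\delta\ge4$, $\ln(1/\ltap)<7.69\times10^{-4}$ and $\ln(1/\lambda_1)<6.1\times10^{-7}$. Apply Theorems~\ref{thm:one} and~\ref{thm:tap} with Remark~\ref{rem:same}. A tapped station needs more than $1800$ packets in the worst case once $m\ge10^4$. A station that reads only its own output needs more than $3300$ packets once $m\ge10^4$, and more than $2\times10^6$ once $m\ge10^7$.
\end{example}

\section{Conclusion}\label{sec:con}

With feedthrough in both systems, the inequalities behind the dissipativity results of \cite{rxa} may take many packets to restore, and the usual rule may never restore them. Under (A), we determined the optimal dimension-independent cost of a burst for deterministic protocols, to leading order as $\delta\to0$, in all three architectures. For zero input indices this cost depends only on $\rho_p\rho_c$. As that product tends to zero, the cost is exponential in $(\rho_p\rho_c)^{-1/2}$ for one output-only sampler and linear in $(\rho_p\rho_c)^{-1}$ for two samplers.

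We have not treated randomized protocols, packets with finitely many bits, or nonpositive output indices. It is also open whether nonlinear, incrementally passive feedthrough can force the exponential cost in a dimension that is only polynomial in $1/(\rho_p\rho_c)$.

\end{document}
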